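# Limits on improving the lasso for sparse image reconstruction under Gaussian blur

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ting, Raich, and Hero proposed the hybrid estimator for sparse molecular images and found numerically that it improves on the lasso under a Gaussian point spread function (psf). This paper determines how large such an improvement can be in worst-case prediction risk. The model is full convolution with a sampled Gaussian psf of any width, in a fixed dimension, with white Gaussian noise of variance $\sigma^2$. Suppose that the $M$ pixels cover $V$ resolution cells of the psf. Over non-negative images with at most $k$ non-zero pixels, the minimax risk has exact order $\sigma^2k\log(e+V/k)$, and the lasso attains it with a hyperparameter that depends on $V/k$. No separation or coherence condition is needed, and refining the grid costs nothing. As $V/k\to\infty$, the lasso also attains the exact minimax constant $2$, so no estimator improves on it by a fixed factor. Non-negativity is essential. For psf widths between constant multiples of $\sqrt{\log M}$ and the square root of the side length, two sufficiently bright adjacent pixels of opposite sign force a risk of order $\sigma^2M$ on the lasso, however it is tuned. A global minimizer of a suitably tuned hybrid cost has risk $O(\sigma^2\log M)$ on the same image.

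## I. Introduction

A molecule imaged on a sub-atomic grid gives a sparse, non-negative image. The instrument blurs it with a psf that is wider than a pixel, so neighboring columns of the system matrix $\mathbf H$ are nearly parallel. Ting, Raich, and Hero [1] noted that recovery theorems based on coherence do not cover this situation. They introduced several estimators, including the hybrid estimator, and compared them with the lasso under a Gaussian psf. Their hyperparameters for the lasso and the hybrid estimator were chosen to minimize an estimate of the prediction risk. The question considered here is how far any estimator can lower this risk below that of the lasso.

Without blur, the minimax risk over $k$-sparse images is asymptotic to $2\sigma^2k\log(M/k)$, and soft thresholding attains it [2]. Bounds of this order, or with $\log M$ in place of $\log(M/k)$, hold for the lasso under restricted eigenvalue conditions [3], [4]. Such conditions degenerate as the grid is refined [5].

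Grid-free prediction bounds for $l_1$ methods replace them by a minimum separation between the atoms [5]–[7]. The closest result is that of Butucea, Delmas, Dutfoy, and Hardy [7]. For a 1-d Gaussian psf and atoms separated by a multiple of its width, they obtain a squared error of order $\sigma^2k\log N$ from $N$ samples.

For positive atoms, noiseless recovery and small-noise support recovery have been studied without separation [8]–[10]. Line spectra can be denoised without separation, up to logarithmic factors [11]. For Gaussian mixture densities, parametric rates are known when the number of components is fixed [12], [13]. None of these results gives the exact dependence on the number of atoms, the psf width, and the grid.

This paper makes three contributions, all for the Gaussian psf and the prediction risk.

1. For non-negative $k$-sparse images, the lasso is shown to achieve risk at most $\sigma^2k(\sqrt{2\log(1+V/k)}+C_d)^2$, where $C_d$ depends only on the dimension $d$. The atoms may be arbitrarily clustered. When $k\ge V$, as when the psf is wider than the spacing of the atoms, no logarithm remains.

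2. A lower bound for all estimators matches this in order for all parameter values, and in the leading constant as $V/k\to\infty$.

3. For signed images and a range of psf widths, a two-pixel example shows that a global minimizer of the hybrid cost can beat the best-tuned lasso by a factor of order $M/\log M$.

The main new tool is a packing bound, Prop. 2, which is proved by a volume computation in complex space. It is what removes all logarithms of $M$ and $k$ from the first result.

Section II formulates the problem. Section III describes the geometry of the Gaussian blur, and Section IV gives the risk bounds. Section V summarizes the results and their restrictions. The proofs are in the appendices.

## II. Problem formulation

Let $\Lambda=\{1,\dots,n\}^d$ be the set of pixels, and let $M=n^d$. The psf is $h(x)\propto\exp(-\|x\|^2/2s^2)$, $x\in\mathbb Z^d$, with width $s>0$ and unit $l_2$ norm. Column $i\in\Lambda$ of $\mathbf H$ is $h(\cdot-i)$, so the whole blurred image is observed.

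The columns are linearly independent, and only the part of the measurement in their span is informative. In an orthonormal basis of that span, $\mathbf H$ is an invertible $M\times M$ matrix and

$$y=\mathbf H\theta+w,\qquad w\sim\mathcal N(0,\sigma^2\mathbf I_M).\tag{1}$$

Completing the square shows that the Gram matrix $\mathbf G=\mathbf H'\mathbf H$ is

$$G_{ij}=\prod_{l=1}^d\rho(i_l-j_l),\qquad \rho(m)=e^{-m^2/4s^2}\,\tau^{I(m\text{ odd})},\tag{2}$$

where $\tau=\sum_{x\in\mathbb Z}e^{-(x-1/2)^2/s^2}\big/\sum_{x\in\mathbb Z}e^{-x^2/s^2}$. By Poisson summation, $0<\tau\le1$.

The number of *resolution cells* is

$$V\triangleq\lceil n/\max(s,1)\rceil^d.$$

For $s\ge1$, refining the grid multiplies $n$ and $s$ by the same factor and leaves $V$ unchanged.

The risk of an estimator is $R(\hat\theta,\theta)\triangleq E\|\mathbf H(\hat\theta-\theta)\|^2$. Up to normalization, this is the risk that lasso-SURE and H-SURE are designed to minimize in [1]. Least squares (LS) has risk $M\sigma^2$. Oracular LS, which is told a support of size $k$, has risk $k\sigma^2$. For $1\le k\le M$, define

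$$\Theta_k^+\triangleq\{\theta\ge0:\|\theta\|_0\le k\},\qquad R_k^*\triangleq\inf_{\hat\theta}\sup_{\theta\in\Theta_k^+}R(\hat\theta,\theta).$$

The lasso $\hat\theta_\zeta$ minimizes $\|\mathbf H\theta-y\|^2+2\zeta\|\theta\|_1$ over $\mathbb R^M$. As in [1], it has no sign constraint. Up to an additive constant, the hybrid cost of [1, Prop. 1] is

$$\|\mathbf H\theta-y\|^2+\sum_i\left[2\zeta_2|\theta_i|+\Delta^2-(\Delta-|\theta_i|)_+^2\right],\qquad\Delta=\zeta_1-\zeta_2\ge0.\tag{3}$$

That proposition requires $\|\mathbf H\|_2<1$. Whenever (3) is used, $\mathbf H$ and $\theta$ are therefore rescaled by reciprocal factors to meet this condition. The rescaling leaves $\mathbf H\theta$ unchanged.

Below, $C_d$ and $c_d$ denote positive constants that depend only on $d$ and may change from line to line.

## III. Geometry of the Gaussian blur

### A. Images as operators

The matrix (2) is the entrywise square of another Gram matrix. This allows a non-negative $k$-sparse image to be treated as a positive operator of rank at most $k$. The idea is a Gaussian counterpart of the moment matrices behind subspace methods such as MUSIC [14].

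**Definition 1.** For $a\in\mathbb R^d$, let $\phi_a(x)=(2/\pi)^{d/4}e^{-\|x-a\|^2}\in L^2(\mathbb R^d)$. Choose unit vectors $\chi_0,\chi_1\in\mathbb R^2$ with inner product $\sqrt\tau$. For $p\in\{0,1\}^d$, put $\chi_p=\chi_{p_1}\otimes\dots\otimes\chi_{p_d}$. For $i\in\Lambda$, set

$$a_i\triangleq i/(2s),\qquad\psi_i\triangleq\phi_{a_i}\otimes\chi_{i\bmod2}.$$

Operators are given the Hilbert–Schmidt inner product, with norm $\|\cdot\|_F$.

**Proposition 1.** *The map $\iota:\mathbf H\theta\mapsto\sum_i\theta_i\psi_i\psi_i'$ is a linear isometry. The random symmetric operator $W\triangleq\iota(w/\sigma)$ satisfies*

$$E\langle W,B\rangle^2\le\|B\|_F^2,\qquad E\|Wu\|^2\le4^d\|u\|^2$$

*for every Hilbert–Schmidt operator $B$ and every vector $u$.*

### B. Directions away from the support

**Definition 2.** Fix $S\subset\Lambda$ with $|S|\le k$. Let $P$ be the orthogonal projection onto the span of $\{\psi_i:i\in S\}$, and let $Q=I-P$. Whenever $Q\psi_i\ne0$, put $u_i=Q\psi_i/\|Q\psi_i\|$. Let $\mathcal U$ be the set of the operators $u_iu_i'$, with the metric

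$$\operatorname{dist}(uu',vv')\triangleq\sqrt{1-|\langle u,v\rangle|^2}=\|uu'-vv'\|_F/\sqrt2.$$

The set $\mathcal U$ contains the directions in which spurious pixels can fit the noise. Near a cluster of atoms, $Q\psi_i$ is very small, and its direction can change sharply from one pixel to the next. Smoothness of the psf therefore gives no direct control of $\mathcal U$. Nevertheless, each atom adds only a bounded amount to its size.

**Proposition 2.** *For every $S$ with $|S|\le k$ and every $0<\epsilon\le1$, a subset of $\mathcal U$ whose pairwise distances exceed $\epsilon$ has at most $C_d(V+k)\epsilon^{-2d}$ elements.*

**Proposition 3.** *The set $\mathcal U\cup(-\mathcal U)$ can be partitioned into $L\le C_d(V+k)$ classes so that each class $\mathcal C$ satisfies $E\max_{B\in\mathcal C}\langle W,B\rangle\le\kappa_d$. The constant $\kappa_d$ depends only on $d$.*

The three propositions are proved in Appendix A.

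## IV. Limits on the gain over the lasso

The theorems of this section are proved in Appendix B.

### A. Non-negative images

**Theorem 1.** *There is a constant $A_d$ with the following property. Let $n\ge1$, $s>0$, $1\le k\le M$, and*

$$\zeta\ge\zeta_k^*\triangleq\sigma\left(\sqrt{2\log(1+V/k)}+A_d\right).$$

*Then, for every $\theta\in\mathbb R^M$,*

$$R(\hat\theta_\zeta,\theta)\le\min_{t\in\Theta_k^+}\|\mathbf H(t-\theta)\|^2+k\zeta^2+2(4^d+1)k\sigma^2.\tag{4}$$

The first term vanishes for $\theta\in\Theta_k^+$. If $k$ is unknown, the choice $\zeta=\zeta_1^*$ is valid for all $k$ at once. It gives risk of order $\sigma^2k\log(e+V)$ on $\Theta_k^+$.

**Theorem 2.** *For all $n\ge1$, $s>0$, and $1\le k\le M$,*

$$R_k^*\ge c_d\,\sigma^2k\log(e+V/k).$$

*Moreover, for fixed $d$, $R_k^*\ge(2-o(1))\sigma^2k\log(V/k)$ as $V/k\to\infty$, uniformly in $n$, $s$, and $k$.*

Together, the two theorems give

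$$1\le\frac{\sup_{\theta\in\Theta_k^+}R(\hat\theta_{\zeta_k^*},\theta)}{R_k^*}\le\begin{cases}C_d&\text{always},\\ 1+o(1)&\text{as }V/k\to\infty.\end{cases}\tag{5}$$

The limit (5) applies to the hybrid estimator, to MAP1 and MAP2 of [1], and to every other method. To first order, the blurred problem is as hard as an unblurred problem with $V$ pixels.

### B. Signed images

The second test image in [1] is drawn from a prior that allows both signs. For signed images, (5) can fail by a large factor. Let $v_0$ be the image equal to $1$ at the central pixel $(\lceil n/2\rceil,\dots,\lceil n/2\rceil)$, to $-1$ at the next pixel along the first axis, and to $0$ elsewhere.

**Theorem 3.** *(a) Suppose that $n\ge2$ and $C_d\log n\le s^2\le n/4$, with $C_d$ sufficiently large. If $\theta=\alpha v_0$ and $\alpha\ge\sigma e^{6ds^2}$, then*

$$E\inf_{\zeta\ge0}\|\mathbf H(\hat\theta_\zeta-\theta)\|^2\ge c_d\,\sigma^2M.$$

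*(b) Let $\hat\theta_{hy}$ be a global minimizer of (3) with $\zeta_2=0$ and $\zeta_1^2=8\sigma^2\log(2M)$. For every $\theta$ with $\|\theta\|_0\le k$,*

$$R(\hat\theta_{hy},\theta)\le\sigma^2\left(32k\log(2M)+16\right).$$

Part (a) covers every data-driven choice of $\zeta$, including lasso-SURE. At the smallest admissible width, the required amplitude is polynomial in $M$. By Thm. 1, changing the sign of one pixel reduces the risk of the tuned lasso from order $\sigma^2M$ to $O(\sigma^2\log M)$.

For these widths, $M/\log M$ is the largest possible order of the worst-case gain over two-pixel images. Indeed, $\zeta=0$ gives risk $M\sigma^2$, and Thm. 2 bounds the worst-case risk of any estimator below by $c_d\sigma^2\log M$.

Part (b) is the classical bound for $l_0$ penalties [15] and is included for completeness. Slow rates for the lasso were previously shown for specially constructed matrices [16], [17]. The conflict between bias and noise used in (a) was identified by Bellec [18], and the difficulty that close opposite spikes cause for $l_1$ methods is well known [19]. Part (a) shows that ordinary Gaussian blur makes this effect as large as it can be.

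## V. Summary and future directions

Under Gaussian blur, the minimax prediction risk for non-negative sparse images has order $\sigma^2k\log(e+V/k)$. The lasso attains this order, and it attains the exact constant when $V/k\to\infty$. For signed images, the hybrid cost can give a gain of order $M/\log M$.

These are worst-case statements about the prediction risk, and the constants have not been optimized. They do not conflict with the gains in support detection and $l_p$ error that [1] reports for particular $32\times32$ images. Thm. 3(b) concerns a global minimizer, and it is not claimed that the thresholding iteration finds one.

Two questions remain open here. The first is whether (5) holds for other psfs, such as that of magnetic resonance force microscopy; the proofs of Props. 1 and 2 use the Gaussian form. The second is whether some estimator attains the order $\sigma^2k\log(e+V/k)$ over signed images for all $n$, $s$, and $k$.

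## Appendix A. Proofs of Section III

### A. Proof of Prop. 1

Since $\langle\phi_a,\phi_b\rangle=e^{-\|a-b\|^2/2}$, equation (2) gives

$$\langle\psi_i\psi_i',\psi_j\psi_j'\rangle=\langle\psi_i,\psi_j\rangle^2=G_{ij}.$$

So $\iota$ is an isometry, and $W$ is a standard Gaussian element of its range. This proves the first inequality.

The quantity $E\|Wu\|^2$ is the squared Hilbert–Schmidt norm of the map $B\mapsto Bu$ restricted to the range of $\iota$. It can only increase if that range is replaced by a larger space.

Let $g(x)=\pi^{-d/4}e^{-\|x\|^2/2}$. For $f\in L^2(\mathbb R^d)$, let $T_f$ be the operator with kernel $f(\frac{x+\tilde x}2)g(x-\tilde x)$. The map $f\mapsto T_f$ is an isometry. Its range contains every $\phi_a\phi_a'$, because

$$\|x-a\|^2+\|\tilde x-a\|^2=2\left\|\tfrac{x+\tilde x}2-a\right\|^2+\tfrac12\|x-\tilde x\|^2.$$

Let $(f_l)$ be an orthonormal basis of $L^2(\mathbb R^d)$, and let $v\in L^2(\mathbb R^d)$. Parseval's identity in the variable $(x+\tilde x)/2$ gives

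$$\sum_l|(T_{f_l}v)(x)|^2=2^d\int g(x-\tilde x)^2v(\tilde x)^2\,d\tilde x.$$

Integrating over $x$ yields $\sum_l\|T_{f_l}v\|^2=2^d\|v\|^2$.

The matrix units $E_{pq}$ of size $2^d\times2^d$ satisfy $\sum_{p,q}E_{pq}'E_{pq}=2^dI$. The operators $T_{f_l}\otimes E_{pq}$ are orthonormal, and their closed span contains the range of $\iota$. Hence $E\|Wu\|^2\le4^d\|u\|^2$. ∎

### B. Proof of Prop. 2

At the cost of a factor $2^d$, it suffices to count the $u_iu_i'$ with $i\bmod2$ equal to a fixed $p$. The proof extends $u_i$ to complex positions and constructs a measure on these positions. The measure has mass $O(V+k)$ near the image, and every small ball has a guaranteed share of it.

Complexify the Hilbert space, with inner products linear in the first argument. For $z\in\mathbb C^d$, define the coherent states [20]

$$K_z=(2/\pi)^{d/4}\exp\left(-\|x\|^2+2x\cdot z-\tfrac12z\cdot z\right)\otimes\chi_p.$$

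They are holomorphic in $z$ and satisfy $\langle K_z,K_{\tilde z}\rangle=e^{z\cdot\bar{\tilde z}}$. Also, $K_{a_i}$ is a positive multiple of $\psi_i$ when $i\bmod2=p$.

Fix $0<\eta<1$, and put $A=Q+\eta P$ and $F(z)=K_z\otimes AK_z$. With $q(z)=e^{-\|z\|^2}\|PK_z\|^2\in[0,1]$,

$$\Phi(z)\triangleq\log\|F(z)\|^2=2\|z\|^2+\log\left(1-(1-\eta^2)q(z)\right).\tag{6}$$

Let $\mathbf g=(\partial_j\bar\partial_l\Phi)$ be the complex Hessian. Define $d\nu=\det\mathbf g\,dz$, where $dz$ is Lebesgue measure on $\mathbb C^d$.

Let $\Omega\subset\mathbb C^d$ be the set of points within distance $1$ of some $a_i$. The $a_i$ can be covered by $V$ cubes of side $1/2$, so $\operatorname{vol}(\Omega)\le C_dV$.

*Step 1: a lower bound on $\mathbf g$.* Define

$$f_0(z)=e^{-\|z\|^2/2}K_z,\qquad f_j(z)=e^{-\|z\|^2/2}(\partial_j-\bar z_j)K_z\quad(1\le j\le d).$$

Differentiating $\langle K_z,K_{\tilde z}\rangle$ shows that these $d+1$ vectors are orthonormal. Put $r(z)=\sum_{j=0}^d\|Pf_j(z)\|^2$.

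The Taylor coefficients $\partial^\alpha K_0/\sqrt{\alpha!}$ are also orthonormal. For a unit vector $v$, therefore,

$$\langle K_z,v\rangle=\sum_\alpha c_\alpha z^\alpha/\sqrt{\alpha!},\qquad\sum_\alpha|c_\alpha|^2\le1.$$

The functions $z^\alpha/\sqrt{\alpha!}$ are orthonormal for the weight $\pi^{-d}e^{-\|z\|^2}$. So are their images under $\partial_j-\bar z_j$: these have distinct angular frequencies, and squared norms $\alpha_j-2\alpha_j+(\alpha_j+1)=1$. Hence $\int|\langle f_j(z),v\rangle|^2dz\le\pi^d$ for $0\le j\le d$. Summing over an orthonormal basis of the range of $P$ gives

$$\int r\,dz\le(d+1)\pi^dk.\tag{7}$$

For a non-vanishing holomorphic vector function $f$, the complex Hessian of $\log\|f\|^2$ in the direction $\xi$ equals

$$\frac{\|f\|^2\|\partial_\xi f\|^2-|\langle\partial_\xi f,f\rangle|^2}{\|f\|^4}\ge0.\tag{8}$$

Take $f=AK_z$ and $\|\xi\|=1$, and write $f_\xi=\sum_{j\ge1}\xi_jf_j$. Then (8) is the Gram determinant of $(Af_0,Af_\xi)$ divided by $\|Af_0\|^4\le1$.

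Let $\mathbf B$ be the Gram matrix of $(Pf_0,Pf_\xi)$. It satisfies $0\preceq\mathbf B\preceq\mathbf I$ and $\operatorname{tr}\mathbf B\le r$. Since $A^2\succeq I-P$, the Gram determinant is at least $\det(\mathbf I-\mathbf B)\ge1-r$. Now $\Phi=\|z\|^2+\log\|AK_z\|^2$, so

$$\mathbf g\succeq(2-\min(r,1))\,\mathbf I,\qquad 2^d-\det\mathbf g\le d\,2^{d-1}r.\tag{9}$$

*Step 2: the mass of $\Omega$.* For $j\in S$, $\langle K_z,\psi_j\rangle$ is a constant multiple of $e^{z\cdot a_j}$. Thus $q$ is a Schwartz function, and so is the last term of (6).

The difference $\det\mathbf g-2^d$ is a linear combination of principal minors of the complex Hessian of that term. Each such minor is a divergence, because the cofactors of a Jacobian matrix are divergence free. Therefore $\int(\det\mathbf g-2^d)\,dz=0$. By (7) and (9),

$$\nu(\Omega)=2^d\operatorname{vol}(\Omega)+\int_{\mathbb C^d\setminus\Omega}(2^d-\det\mathbf g)\,dz\le C_d(V+k).\tag{10}$$

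The constant does not depend on $\eta$ or on the positions of the atoms.

*Step 3: the mass of a small ball.* Put $u^\eta(z)=AK_z/\|AK_z\|$. For $a\in\mathbb C^d$, define

$$\Gamma(z)=-\log\frac{|\langle F(z),F(a)\rangle|^2}{\|F(z)\|^2\|F(a)\|^2}=\|z-a\|^2-\log|\langle u^\eta(z),u^\eta(a)\rangle|^2.$$

The sets $\mathcal B_t(a)=\{\Gamma\le t\}$ are compact, and $\Gamma$ is smooth where it is finite. The claim is that

$$\nu(\mathcal B_t(a))\ge\frac{\pi^d}{d!}(1-e^{-t})^d.\tag{11}$$

This is a form of Lelong's inequality [21]. A proof is included because $F$ takes values in an infinite-dimensional space.

Give $\mathbb C^d$ the Kähler metric $\mathbf g$, which is positive definite by (9). Its volume measure is $\nu$. Its Laplacian is four times the trace of the complex Hessian with respect to $\mathbf g$. Since $\Gamma-\Phi$ is pluriharmonic, the Laplacian of $\Gamma$ is $4d$.

Let $v=F(a)/\|F(a)\|$, and write $F/\langle F,v\rangle=v+\gamma$. Then $\gamma$ is holomorphic and orthogonal to $v$, $\gamma(a)=0$, and $\Gamma=\log(1+\|\gamma\|^2)$. By (8) and the Cauchy–Schwarz inequality,

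$$\mathbf g(\xi,\xi)\ge\frac{\|\partial_\xi\gamma\|^2}{(1+\|\gamma\|^2)^2},\qquad|\partial_\xi\Gamma|\le\frac{\|\gamma\|\,\|\partial_\xi\gamma\|}{1+\|\gamma\|^2}.$$

The real directional derivative is $2\operatorname{Re}\partial_\xi\Gamma$. So the Riemannian gradient satisfies $|\nabla\Gamma|^2\le4\|\gamma\|^2=4(e^\Gamma-1)$.

Write $m(t)=\nu(\mathcal B_t(a))$. Almost every $t>0$ is a regular value of $\Gamma$. At such $t$, the divergence theorem and the coarea formula give

$$4d\,m(t)=\int_{\Gamma=t}|\nabla\Gamma|\le4(e^t-1)\int_{\Gamma=t}|\nabla\Gamma|^{-1}=4(e^t-1)\,\frac{dm}{dt}.$$

Since $m$ is non-decreasing, it follows that $m(t)/(1-e^{-t})^d$ is non-decreasing. Near $a$,

$$\Gamma(z)=\mathbf g_a(z-a,z-a)+O(\|z-a\|^3).$$

The ratio therefore tends to $\pi^d/d!$ as $t\to0$. This proves (11).

*Step 4: packing.* Take pixels of parity $p$ whose operators $u_iu_i'$ have pairwise distances greater than $\epsilon$. As $\eta\to0$, $u^\eta(a_i)\to u_i$. So the vectors $u^\eta(a_i)$ have the same separation for some $\eta>0$.

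Choose $t$ with $1-e^{-t}=\epsilon^2/4$; then $t<1$. On $\mathcal B_t(a_i)$,

$$\|z-a_i\|\le1,\qquad\sqrt{1-|\langle u^\eta(z),u^\eta(a_i)\rangle|^2}\le\epsilon/2.$$

The sets $\mathcal B_t(a_i)$ are thus disjoint subsets of $\Omega$. By (10) and (11), there are at most $C_d(V+k)\epsilon^{-2d}$ of them. ∎

### C. Proof of Prop. 3

Assume that $\mathcal U$ is non-empty. For $j\ge0$, let $\mathcal N_j$ be a maximal subset of $\mathcal U$ with pairwise distances greater than $2^{-j}$. By Prop. 2, $|\mathcal N_j|\le L_04^{dj}$, where $L_0=C_d(V+k)$. Since $\mathcal U$ is finite, $\mathcal N_J=\mathcal U$ for some $J$.

Join each point of $\mathcal N_{j+1}$ to a nearest point of $\mathcal N_j$. This gives a tree whose level-$J$ nodes are the points of $\mathcal U$. List these points in depth-first order. Those descending from a level-$j$ node form an interval of the list, and they lie within $2^{1-j}$ of that node.

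For each $j\le J$, cut the list after every $2^{(2d+1)j}$-th non-empty interval of level $j$. The total number of cuts is at most $\sum_jL_02^{-j}\le2L_0$. For every $j\ge0$, each resulting class is covered by $2^{(2d+1)j}$ balls of radius $2^{1-j}$.

Dudley's inequality [22] bounds the expected maximum of a centered Gaussian process by an absolute constant times $\int_0^\infty\sqrt{\log N(\epsilon)}\,d\epsilon$. Here $N(\epsilon)$ is the covering number in the standard deviation metric. By Prop. 1, that metric is at most $\sqrt2\operatorname{dist}$ for the process $\langle W,B\rangle$. The expected maximum over a class is therefore at most

$$\kappa_d=C\sum_{j\ge1}2^{-j}\sqrt{(2d+1)j}.$$

The negatives of the classes partition $-\mathcal U$ and obey the same bound. ∎

## Appendix B. Proofs of Section IV

By scaling, assume throughout that $\sigma=1$.

### A. Proof of Thm. 1

Vitale's inequality [23] states that a finite centered Gaussian family $(Z_t)$ satisfies

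$$E\exp\max_t\left(Z_t-\tfrac12EZ_t^2\right)\le\exp\left(E\max_tZ_t\right).\tag{12}$$

The next proposition combines (12) with a Poisson version of Maurey's sampling argument; see [24] for a related use of that argument.

**Proposition 4.** *Let $L$ and $\kappa_d$ be as in Prop. 3. For real coefficients $m_i$, write $B_m=\sum_im_iu_iu_i'$, and let*

$$X\triangleq\sup_m\left\{\langle W,B_m\rangle-\tfrac12\|B_m\|_F^2-\zeta\|m\|_1\right\}.$$

*If $\zeta\ge2\kappa_d+\sqrt{2\log(1+L/k)}$, then $EX\le k$.*

**Proof.** If $\mathcal U$ is empty, then $X=0$. Otherwise, fix $W$ and $m$. Let $N_i$ be independent Poisson variables with means $|m_i|/\zeta$, and put $\tilde B=\zeta\sum_iN_i\operatorname{sgn}(m_i)u_iu_i'$. Averaging over the $N_i$ gives

$$E\tilde B=B_m,\qquad E\|\tilde B\|_F^2=\|B_m\|_F^2+\zeta\|m\|_1,\qquad E\sum_iN_i=\|m\|_1/\zeta.$$

The expression in braces is therefore the average of

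$$\langle W,\tilde B\rangle-\tfrac12\|\tilde B\|_F^2-\tfrac12\zeta^2\sum_iN_i.$$

For $l\in\{0,1,\dots\}^L$, let $\mathcal T_l$ be the finite set of operators equal to $\zeta$ times a sum with $l_c$ terms from class $c$, repetitions allowed. Every value of $\tilde B$ lies in some $\mathcal T_l$ with $\|l\|_1=\sum_iN_i$. Hence

$$e^X\le\sum_le^{-\zeta^2\|l\|_1/2}\exp\max_{B\in\mathcal T_l}\left(\langle W,B\rangle-\tfrac12\|B\|_F^2\right).$$

By Prop. 3, $E\max_{\mathcal T_l}\langle W,B\rangle\le\zeta\kappa_d\|l\|_1$. By Prop. 1, the variance of $\langle W,B\rangle$ is at most $\|B\|_F^2$. Applying (12) to each term gives

$$Ee^X\le\left(1-e^{-\zeta(\zeta-2\kappa_d)/2}\right)^{-L}\le(1+k/L)^L\le e^k.$$

Jensen's inequality completes the proof. ∎

Since $L\le C_d(V+k)$, the hypothesis of Prop. 4 holds for $\zeta\ge\zeta_k^*$ when $A_d$ is large enough.

Fix $t\in\Theta_k^+$ and take $S=\operatorname{supp}t$ in Definition 2. Write $\hat\theta=\hat\theta_\zeta$ and $D=\iota(\mathbf H(\hat\theta-t))$. The remaining argument follows the pattern used for nuclear norm penalties [25].

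Optimality of $\hat\theta$ gives $\langle y-\mathbf H\hat\theta,\mathbf H(t-\hat\theta)\rangle\le\zeta(\|t\|_1-\|\hat\theta\|_1)$. Expanding the squares and using Prop. 1,

$$\|\mathbf H(\hat\theta-\theta)\|^2-\|\mathbf H(t-\theta)\|^2\le2\langle W,D\rangle-\|D\|_F^2-2\zeta(\|\hat\theta\|_1-\|t\|_1).\tag{13}$$

Put $q_i=\|P\psi_i\|^2\in[0,1]$ and $m_i=(1-q_i)\hat\theta_i$. Since $q_i=1$ on $S$, one has $QDQ=B_m$. Since $t\ge0$,

$$\|\hat\theta\|_1-\|t\|_1=\sum_iq_i(|\hat\theta_i|-t_i)+\|m\|_1\ge\langle P,D\rangle+\|m\|_1.$$

This is the only place where non-negativity is used.

Let $D_0=D-QDQ$ and $W_0=W-QWQ$. The map $B\mapsto QBQ$ is an orthogonal projection, and it annihilates $P$. So the right side of (13) is at most

$$2\langle W_0-\zeta P,D_0\rangle-\|D_0\|_F^2+2X\le\|W_0-\zeta P\|_F^2+2X.$$

The two terms of $W_0=WP+PWQ$ are orthogonal, and $W$ is symmetric. Hence $\|W_0\|_F^2\le2\|WP\|_F^2$, and Prop. 1 gives $E\|W_0\|_F^2\le2\cdot4^dk$.

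Finally, $EW_0=0$, $\|P\|_F^2\le k$, and $EX\le k$. Taking expectations in (13) and minimizing over $t$ gives (4). ∎

### B. Proof of Thm. 2

Fix a support of size $k$. The means $\mathbf H\theta$ of non-negative images on that support fill a cone with non-empty interior in a $k$-dimensional space. The cone contains arbitrarily large balls. The minimax risk for a Gaussian mean in such a ball tends to $k$ as the radius grows, so $R_k^*\ge k$.

For the asymptotic bound, fix $0<\epsilon<1$. Choose an integer $r$ with

$$\sum_{j\in\mathbb Z^d\setminus\{0\}}e^{-r^2\|j\|^2/4}\le\epsilon.$$

Consider images supported on a subgrid of spacing $\lceil r\max(s,1)\rceil$, which has $M_0\ge V/(r+1)^d$ pixels. By (2) and Gershgorin's theorem, its Gram matrix $\mathbf G_0$ has all eigenvalues in $[1-\epsilon,1+\epsilon]$.

The LS estimate on the subgrid is sufficient and has law $\mathcal N(\theta,\mathbf G_0^{-1})$. It can be simulated by adding noise to an observation with law $\mathcal N(\theta,(1+\epsilon)^{-1}\mathbf I)$. Projecting an estimate of $\mathbf H\theta$ onto the subgrid columns does not increase its loss. After this projection, the loss is at least $1-\epsilon$ times the squared error in $\theta$. Thus $R_k^*$ is at least $(1-\epsilon)/(1+\epsilon)$ times the minimax risk of the unblurred problem with $M_0$ pixels and unit noise.

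For that problem, use the standard single-spike prior. Form $k$ blocks of $m=\lfloor M_0/k\rfloor$ pixels. Independently in each block, place a spike of height $\alpha=(1-\epsilon)\sqrt{2\log m}$ at a uniformly random position.

Let $p$ be the posterior probability of the true position in a block. The Bayes risk of that block is at least $\alpha^2E(1-p)^2$. With $Z_1$ the noise at the true position and $Z_2,\dots,Z_m$ the noise elsewhere,

$$p\le\exp\left(\alpha\left(\alpha+Z_1-\max_{j\ge2}Z_j\right)\right).$$

This tends to zero in probability as $m\to\infty$. Hence

$$\liminf_{V/k\to\infty}\frac{R_k^*}{2k\log(V/k)}\ge\frac{(1-\epsilon)^3}{1+\epsilon},$$

uniformly in $n$, $s$, and $k$. Letting $\epsilon\to0$ proves the second claim. The first claim follows from the second when $V/k$ is large, and from $R_k^*\ge k$ otherwise. ∎

### C. Proof of Thm. 3

Let $\hat\rho$ be the Fourier series of the sequence $\rho$ in (2). It is the square of the Fourier series of the 1-d psf. For $s\ge1$, Poisson summation gives

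$$e^{-s^2\omega^2}\le\hat\rho(\omega)\le Cse^{-s^2\omega^2},\qquad|\omega|\le\pi.\tag{14}$$

For an integer $b\ge1$, the sequence $\rho(b\,\cdot)$ has Fourier series

$$b^{-1}\sum_{l=0}^{b-1}\hat\rho\left(\frac{\omega+2\pi l}b\right)\ge b^{-1}e^{-\pi^2s^2/b^2}.$$

Apply eigenvalue interlacing to a subgrid of spacing $b$. It shows that

$$\mathbf G\text{ has at least }M/b^d\text{ eigenvalues}\ \ge\lambda_b\triangleq b^{-d}e^{-d\pi^2s^2/b^2}.\tag{15}$$

The next proposition shows that, after blurring, $v_0$ is almost indistinguishable from an image with half its $l_1$ norm.

**Proposition 5.** *There are absolute constants $c_0,s_0>0$ such that, if $s_0^2\le s^2\le n/4$, some $v\in\mathbb R^M$ satisfies $\|v\|_1\le1$ and $\|\mathbf H(v_0-v)\|\le e^{-c_0s^2}$.*

**Proof.** Work on the line through the two pixels of $v_0$, with the central pixel as origin. Let $\beta$ be a smooth even function with values in $[0,1]$, equal to $1$ on $[-2,2]$ and to $0$ outside $[-3,3]$. Let $\check\beta$ be its inverse Fourier transform, and set

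$$f(x)=\omega_0\check\beta(\omega_0x)e^{-x^2/2s^2}.$$

The total variation of $f$ is at most $\omega_0(\operatorname{TV}(\check\beta)+2\sup|\check\beta|)$. Choose an absolute $\omega_0\in(0,1)$ that makes this at most $1$. Then the sequence $\tilde v(j)=f(j)-f(j-1)$ has $\|\tilde v\|_1\le1$.

The Fourier series $\hat f$ of the samples of $f$ is the periodization of $\beta(\cdot/\omega_0)$, convolved with the $\mathcal N(0,s^{-2})$ density. So $0\le\hat f\le1$ everywhere, and $1-\hat f\le e^{-\omega_0^2s^2/2}$ on $[-\omega_0,\omega_0]$. By (14),

$$\|h*(v_0-\tilde v)\|^2\le\frac4{2\pi}\int_{-\pi}^\pi(1-\hat f)^2\hat\rho\,d\omega\le Cse^{-\omega_0^2s^2}.$$

Let $v$ be the restriction of $\tilde v$ to $|j|\le s^2$, a range that lies inside $\Lambda$. Then

$$\|h*(\tilde v-v)\|\le\|\tilde v-v\|_1\le Ce^{-s^2/2}.$$

Take $c_0=\omega_0^2/4$ and $s_0$ sufficiently large. ∎

*Part (a).* Fix an integer $b$ with $d\pi^2/b^2\le c_0$. Let $\Pi$ be the projection onto the left singular vectors of $\mathbf H$ whose squared singular values are at least $\lambda_b$. By (15), $\Pi$ has rank at least $M/b^d$. Taking $C_d$ large in the hypothesis forces both $s$ and $n$ to be large.

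Assume that $\|w\|\le2\sqrt M$. Consider any $\zeta\ge0$ for which $\ell\triangleq\|\mathbf H(\hat\theta_\zeta-\theta)\|\le\sqrt M$. By (15) with $b=1$,

$$\|\hat\theta_\zeta-\theta\|_\infty\le\sqrt M\,e^{d\pi^2s^2/2}<\alpha.$$

So $\hat\theta_\zeta$ has the signs of $v_0$ at its two pixels. The residual $e=y-\mathbf H\hat\theta_\zeta$ has $\|e\|\le3\sqrt M$. The optimality conditions give $\|\mathbf H'e\|_\infty\le\zeta$ and $\langle e,\mathbf Hv_0\rangle=2\zeta$. By Prop. 5,

$$2\zeta=\langle e,\mathbf Hv\rangle+\langle e,\mathbf H(v_0-v)\rangle\le\zeta+3\sqrt M\,e^{-c_0s^2}.$$

Consequently, for $C_d$ large enough,

$$\|\Pi e\|\le\frac{\|\mathbf H'e\|}{\sqrt{\lambda_b}}\le\frac{\sqrt M\,\zeta}{\sqrt{\lambda_b}}\le3Mb^{d/2}e^{-c_0s^2/2}\le1.$$

Since $\mathbf H(\hat\theta_\zeta-\theta)=w-e$, it follows that $\ell\ge\|\Pi w\|-1$. On the event $\|w\|\le2\sqrt M$, therefore,

$$\inf_{\zeta\ge0}\|\mathbf H(\hat\theta_\zeta-\theta)\|\ge\min\left(\sqrt M,\ \|\Pi w\|-1\right).$$

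This event has probability at least $3/4$ by Markov's inequality. By Chebyshev's inequality, $\|\Pi w\|^2\ge M/(2b^d)$ also has probability at least $3/4$. On their intersection, the right side is at least $c_d\sqrt M$. This proves (a).

*Part (b).* After rescaling, every column of $\mathbf H$ has norm less than $1$. The cost (3) with $\zeta_2=0$ is then strictly concave in each coordinate on $(0,\zeta_1)$ and on $(-\zeta_1,0)$. No entry of a global minimizer lies in these intervals. Its penalty therefore equals $\zeta_1^2\|\hat\theta_{hy}\|_0$, while the penalty of $\theta$ is at most $\zeta_1^2k$.

Let $T$ be the union of the two supports, and let $\Pi_T$ be the projection onto the span of the corresponding columns. Put $\ell=\|\mathbf H(\hat\theta_{hy}-\theta)\|$. Comparing the two costs gives

$$\ell^2\le2\ell\|\Pi_Tw\|+\zeta_1^2(2k-|T|).$$

Using $2\ell\|\Pi_Tw\|\le\ell^2/2+2\|\Pi_Tw\|^2$,

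$$\ell^2\le4\zeta_1^2k+Y,\qquad Y\triangleq\max_{T\subset\Lambda}\left(4\|\Pi_Tw\|^2-2\zeta_1^2|T|\right).$$

For fixed $T$, $\|\Pi_Tw\|^2$ is chi-squared with $|T|$ degrees of freedom. Hence

$$Ee^{Y/16}\le\sum_{T\subset\Lambda}\left(\sqrt2\,e^{-\zeta_1^2/8}\right)^{|T|}\le(1+1/M)^M\le e.$$

So $EY\le16$, which proves (b). ∎
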